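\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\inv}{\mathrm{inv}}

\title{On the Number of Distinct Kemeny Rankings\\ of Tie-Free Profiles with Comparable Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two opposite votes on $m$ candidates have $m!$ Kemeny rankings, because they tie every pair of candidates. We ask how many Kemeny rankings are possible when no pair is tied. We first consider tie-free profiles in which all but $O(m)$ of the non-unanimous pairs have margins within a constant factor of the smallest margin. Such a profile has at most $b^{(1/2+o(1))m}$ Kemeny rankings, where $b\le m$ is its blocking size, and the exponent $1/2$ is best possible for this class. We then show that a profile can have $(\log m)^{\Omega(m)}$ Kemeny rankings even if every pair is decided by a single vote. The construction uses mutually unbiased bases. Consequently, the maximum number of Slater orders (equivalently, minimum feedback arc sets) of an $m$-vertex tournament lies between $2^{\Omega(m\log\log m)}$ and $(m!)^{1/2+o(1)}$. The best earlier bounds that we know of are $2^{\Omega(m)}$ and roughly $m!/2^m$.
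\end{abstract}

\section{Introduction}

The Kemeny rule aggregates $n$ votes over $m$ candidates into a ranking that has the fewest pairwise disagreements with the votes~\cite{Kem59}. There may be several such rankings, and a user with further requirements may wish to see them all. De, Mittal, Dey and Misra~\cite{DMDM23} give parameterized algorithms for finding distinct Kemeny rankings. They let the user cap the number of rankings returned, since the full list may be enormous: for a vote together with its reverse, all $m!$ rankings are optimal. They contrast this with single-peaked and single-crossing profiles with an odd number of voters, where the optimum is unique.

The example with $m!$ solutions is degenerate, as every pairwise election in it ends in a tie. An odd number of voters never produces a tie. How long can the list of Kemeny rankings be once ties are excluded? We study this question in terms of the following parameters.

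\begin{itemize}
\item \emph{Blocking size.} This parameter, introduced in~\cite{DMDM23}, is the largest number of candidates no two of which are ranked in the same order by all voters. It is at most $m$, and at most one more than the unanimity width. A profile of blocking size $b$ has at most $b^m$ Kemeny rankings. With ties this is nearly attained: two votes that differ by reversing each of $m/b$ consecutive groups of $b$ candidates have $(b!)^{m/b}$ Kemeny rankings.
\item \emph{Spread of the margins.} The margin of a pair is the number of votes by which its pairwise election is won. We say that a tie-free profile with smallest margin $\mu$ is \emph{$(W,\Delta)$-comparable} if at most $\Delta m/2$ non-unanimous pairs have margin greater than $W\mu$. Here $W\ge1$ and $\Delta\ge0$. Neither the number of voters nor the number of unanimous pairs is restricted.
\end{itemize}

A classical special case arises when all margins equal $1$. The Kemeny rankings are then the \emph{Slater orders} of the majority tournament, that is, the orders with the fewest backward arcs, and every tournament occurs in this way. We write $S(m)$ for the maximum number of Slater orders of a tournament on $m$ vertices.

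\subsection{Our Contributions}

\paragraph*{A square-root bound for comparable margins.}
A tie-free $(W,\Delta)$-comparable profile of blocking size at most $b$, where $b\ge2$, has at most
\[
\Big(O\big((\Delta+1)\,W\sqrt b\,\log^{3/2}b\big)\Big)^m
\]
Kemeny rankings [Theorem~\ref{thm:upper}]. Already for $W=\Delta=1$ there are such profiles with $(\Omega(\sqrt b))^m$ Kemeny rankings [Theorem~\ref{thm:tight}]. For fixed $W,\Delta\ge1$, the maximum is therefore $b^{(1/2+o(1))m}$ as $b\to\infty$, uniformly in $m\ge b$. This is essentially the square root of the maximum with ties. The proof rests on the fact that, without ties, a Kemeny ranking can be recovered from one number per candidate. These numbers can be estimated from the positions of a small sample of candidates.

\paragraph*{Superexponentially many rankings with unit margins.}
The profiles of Theorem~\ref{thm:tight} depend on a few very large margins. One might expect that equal margins allow only $2^{O(m)}$ optimal rankings. We show that this is false: $S(m)\ge(\log m)^{m/320}$ for all large $m$ [Theorem~\ref{thm:lower}]. The main step turns any large tournament of even order into a polynomially larger one, and increases the logarithm of the number of Slater orders \emph{per vertex} by an absolute constant. Together, our results give
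\[
2^{\Omega(m\log\log m)}\;\le\; S(m)\;\le\;(m!)^{1/2+o(1)}.
\]

\subsection{Related Work}

Computing a Kemeny ranking is NP-hard~\cite{BTT89}, even for three voters~\cite{Pet26,Mad26}. Betzler et al.~\cite{BFGNR09} give fixed-parameter algorithms for finding one ranking, and De et al.~\cite{DMDM23} for finding several. In terms of the optimal score $k$, the extremal question was settled by Nishimura and Simjour~\cite{NS13}, who proved the tight bound $4^{k/n}$. That bound exceeds $m!$ when the pairwise elections are close, since $k/n$ is then of order $m^2$.

The closest earlier work concerns $S(m)$; see Charon, Hudry and Woirgard~\cite{CHW96}, Charon and Hudry~\cite{CH00}, and the survey~\cite{CH10}. The lower bounds there come from special families of tournaments and are singly exponential in $m$. The upper bound uses the fact that a Slater order is a Hamiltonian path, so that $S(m)=O(m^{3/2}m!/2^m)$ by a theorem of Alon~\cite{Alo90}. Counting Hamiltonian paths can improve this by at most a polynomial factor, since a random tournament has $m!/2^{m-1}$ of them on average. We know of no earlier superexponential lower bound on $S(m)$, and of no earlier upper bound of the form $(m!)^{1-\varepsilon}$.

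Several of our tools are standard. Estimating placement costs from a sample is familiar from approximation schemes for dense arrangement problems~\cite{AFK02}. Large blocks of similar candidates are used to control optimal orders in hardness proofs~\cite{Con06,Mad26}. We charge inversions to displacements in the manner of Diaconis and Graham~\cite{DG77}. The mutually unbiased bases come from Kerdock codes~\cite{CS73,CCKS97}.

\section{Preliminaries}

Logarithms are binary. We write $[i,j]=\{i,\dots,j\}$ and $[j]=[1,j]$. A profile $\Pi$ is a multiset of $n$ complete rankings of $m$ candidates, and $K(\Pi)$ is its set of Kemeny rankings. The position of a candidate $x$ in a ranking $\sigma$ is $\sigma(x)\in[m]$.

Let $M(x,y)$ be the number of votes preferring $x$ to $y$ minus the number preferring $y$ to $x$, with $M(x,x)=0$. The \emph{margin} of the pair $\{x,y\}$ is $|M(x,y)|$. A pair is \emph{tied} if its margin is $0$ and \emph{unanimous} if its margin is $n$. The \emph{value} of a ranking is
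\[
U(\sigma)=\sum_{\sigma(x)<\sigma(y)}M(x,y).
\]
The Kemeny score of $\sigma$ is $\frac12\big(n\binom m2-U(\sigma)\big)$, so Kemeny rankings are the rankings of maximum value. We identify a tournament with the matrix $M$ that has $M(x,y)=1=-M(y,x)$ when $x$ beats $y$. Its Slater orders are again the orders of maximum value.

The unanimous pairs form a partial order, the \emph{unanimity order}, whose largest antichain has size equal to the blocking size. Every Kemeny ranking extends this order~\cite[Lemma~1]{BFGNR09}.

The next observation is due to McGarvey and Debord~\cite{McG53,Deb87}.

\begin{observation}\label{obs:realize}
Every skew-symmetric matrix whose off-diagonal entries are odd integers is the matrix $M$ of a profile with $n$ votes, for every sufficiently large odd $n$.
\end{observation}
\begin{proof}
Start with one vote. Let $R$ be an order of the candidates other than $x$ and $y$, and let $\overline R$ be its reverse. Adding the votes $xyR$ and $\overline Rxy$ increases $M(x,y)$ by $2$ and affects no other pair. Adding two opposite votes affects no pair.
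\end{proof}

\begin{definition}
A ranking is \emph{stable} if its value cannot be increased by moving a single candidate to another position.
\end{definition}

For a ranking $\sigma$, a candidate $x$ and an integer $p\ge0$, put
\[
\Phi^\sigma_x(p)=\sum_{y:\ \sigma(y)\le p}M(y,x).
\]
Reinserting $x$ directly after the other candidates in positions at most $p$ changes the value by $2\big(\Phi_x^\sigma(p)-\Phi_x^\sigma(\sigma(x))\big)$. Hence every stable ranking satisfies
\begin{equation}\label{eq:stable}
\Phi^\sigma_x(\sigma(x))=\max_{p\ge0}\Phi^\sigma_x(p)\qquad\text{for all }x.
\end{equation}
Kemeny rankings are stable. A consecutive segment of a stable ranking is stable for the profile restricted to the candidates of that segment.

Two orthonormal bases of $\mathbb R^r$ are \emph{unbiased} if $|\ip uv|=1/\sqrt r$ for every $u$ in the first and every $v$ in the second. We use the following published result.

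\begin{lemma}[\cite{CS73,CCKS97}]\label{lem:mub}
If $r\ge4$ is a power of $4$, then $\mathbb R^r$ has $r/2+1$ pairwise unbiased orthonormal bases.
\end{lemma}

\section{Bounds for Comparable Margins}

We start by showing that one number per candidate identifies a stable ranking.

\begin{lemma}\label{lem:inject}
Suppose that all margins are at least $\mu>0$, and fix a position $t_x$ for every candidate $x$. Define
\[
\rho_x(\sigma)=\Phi_x^\sigma(\sigma(x))-\Phi_x^\sigma(t_x-1).
\]
Then the map $\sigma\mapsto\big(\lfloor\rho_x(\sigma)/\mu\rfloor\big)_x$ is injective on the stable rankings that satisfy $\sigma(x)\ge t_x$ for all $x$.
\end{lemma}
\begin{proof}
Let $\sigma\ne\tau$ be two such rankings, and let $p$ be the first position at which they differ. Let $\sigma(x)=\tau(y)=p$. After exchanging the roles of the two rankings if necessary, we have $M(y,x)\ge\mu$. The functions $\Phi_x^\sigma$ and $\Phi_x^\tau$ agree on $[0,p-1]$, and this interval contains $t_x-1$. Also, $\Phi_x^\sigma(p)=\Phi_x^\sigma(p-1)$. By~\eqref{eq:stable},
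\[
\rho_x(\tau)-\rho_x(\sigma)=\Phi^\tau_x(\tau(x))-\Phi_x^\tau(p-1)\ge\Phi^\tau_x(p)-\Phi^\tau_x(p-1)=M(y,x)\ge\mu .
\]
So the two vectors differ in coordinate $x$.
\end{proof}

For a tournament and $t_x=1$, the number $\rho_x(\sigma)$ is the in-degree of $x$ minus the number of backward arcs incident with $x$. Thus a minimum feedback arc set of a given tournament is determined by its degree at each vertex.

The next lemma counts the vectors in Lemma~\ref{lem:inject}. To keep large margins out of the count, we confine each candidate to a window that contains no opponent with a large margin. A short window is more expensive to locate, but we need to locate at most half of the windows.

\begin{lemma}\label{lem:count}
There is an absolute constant $C_0$ with the following property. Let $L\ge1$ be an integer and let $W\ge1$. Consider a profile with $m\le2^L$ candidates in which all margins are at least $\mu>0$. Call a pair \emph{heavy} if its margin exceeds $W\mu$, and prescribe a relative order for every heavy pair. Then at most $\big(C_0WL^{3/2}2^{L/2}\big)^m$ stable rankings agree with the prescription.
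\end{lemma}
\begin{proof}
The \emph{dyadic intervals} are the nodes of the binary tree obtained by repeatedly halving $[2^L]$. Call $y$ a \emph{heavy neighbour} of $x$ if $\{x,y\}$ is heavy. Given a stable ranking $\sigma$ that agrees with the prescription, let the \emph{window} $J_x$ be the largest dyadic interval that contains $\sigma(x)$ and contains the position of no heavy neighbour of $x$. Put $\ell_x=|J_x|$. The \emph{type} of $x$ records $\ell_x$ and, unless $J_x$ is the root, whether $J_x$ is a left or a right child. There are at most $(2L+1)^m$ assignments of types. Fix one of them.

\medskip\noindent\textbf{Counting the windows.}
We claim that the number of possible families $(J_x)_x$ is at most
\begin{equation}\label{eq:windows}
\prod_x\big(2^L/\ell_x\big)^{1/2}.
\end{equation}
Windows of length $2^L$ are known. We determine the others in increasing order of their length $\ell$. The candidates with $\ell_x=\ell$ form a left class and a right class, according to their types. Specify the windows of the smaller class, taking the left class in case of equality. There are at most $2^L/\ell$ choices for each of its members. To prove~\eqref{eq:windows}, it suffices to show that the windows of the other class are now determined.

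By symmetry, suppose that the left class was specified. Call a window \emph{known} if it is shorter than $\ell$ or belongs to this class. Let $x$ be in the right class, and let $J'$ be the left sibling of $J_x$. By the maximality of $J_x$, the interval $J'$ contains the position of a heavy neighbour $y$ of $x$, and $y$ precedes $x$. The window $J_y$ avoids $\sigma(x)$, so $J_y\subseteq J'$, and hence $J_y$ is known. On the other hand, if $u$ is any heavy neighbour preceding $x$ whose window is known, then $J_u$ lies to the left of $J_x$. Indeed, $\sigma(u)$ lies to the left of $J_x$ and $\ell_u\le\ell$.

Therefore $J'$ is the rightmost dyadic interval of length $\ell$ that contains the known window of a heavy neighbour preceding $x$. The prescription tells us which heavy neighbours precede $x$. So $J'$ and $J_x$ are determined, and~\eqref{eq:windows} follows.

\medskip\noindent\textbf{Counting the rankings with given windows.}
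Fix the windows and put $t_x=\min J_x$. For each ranking $\sigma$ with these windows, \eqref{eq:stable} gives
\[
\rho_x(\sigma)=\max_{p\in J_x}\ \sum_{y:\ t_x\le\sigma(y)\le p}M(y,x).
\]
Every summand has absolute value at most $W\mu$. Choose a random set $R$ by including each candidate independently with probability $1/L$, and define
\[
\widehat\rho_x=\max_{p\in J_x}\ L\sum_{y\in R:\ t_x\le\sigma(y)\le p}M(y,x).
\]
As $p$ increases, the difference between the two expressions being maximized is a sum of independent mean-zero terms with total variance at most $L\ell_xW^2\mu^2$. By Doob's $L^2$ maximal inequality, the normalized error
\[
e_x=\frac{|\rho_x(\sigma)-\widehat\rho_x|}{W\mu\sqrt{L\ell_x}}
\]
has expectation at most $2$. By Markov's inequality, some $R$ satisfies both $|R|\le3m/L$ and $\sum_xe_x\le6m$. Choose one such set for each $\sigma$.

Record $R$, the positions of its members, and the positive integers $k_x=\lfloor e_x\rfloor+1$, whose sum is at most $7m$. The number of possible records is at most $2^m\cdot(2^L)^{3m/L}\cdot2^{7m}=2^{11m}$. A record determines every $\widehat\rho_x$, and so leaves at most $4k_xW\sqrt{L\ell_x}$ possibilities for $\lfloor\rho_x(\sigma)/\mu\rfloor$. The AM--GM inequality gives $\prod_xk_x\le7^m$. By Lemma~\ref{lem:inject}, the number of rankings with the given windows is at most
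\begin{equation}\label{eq:given}
\big(2^{11}\cdot28\,W\sqrt L\big)^m\prod_x\ell_x^{1/2}.
\end{equation}
The lengths $\ell_x$ cancel in the product of~\eqref{eq:windows} and~\eqref{eq:given}. Summing over the assignments of types proves the lemma.
\end{proof}

We now pass from the number of candidates to the blocking size.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $b\ge2$, every tie-free $(W,\Delta)$-comparable profile $\Pi$ with $m$ candidates and blocking size at most $b$ satisfies
\[
|K(\Pi)|\le\Big(C(\Delta+1)\,W\sqrt b\,\log^{3/2}b\Big)^m .
\]
\end{theorem}
\begin{proof}
Let $\mu$ be the smallest margin, and define heavy pairs as in Lemma~\ref{lem:count}. All Kemeny rankings order the unanimous pairs alike. The remaining heavy pairs form a graph of average degree at most $\Delta$, on which a ranking induces an acyclic orientation. An acyclic orientation is determined by its in-degrees, as one sees by repeatedly deleting a source. Hence the Kemeny rankings order the heavy pairs in at most $\prod_x(\deg x+1)\le(\Delta+1)^m$ ways.

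Put $L=\lceil\log b\rceil$, and cut the positions into consecutive segments of length $2^L$, of which the last may be shorter. By Dilworth's theorem, we can fix a partition of the unanimity order into at most $b$ chains. A Kemeny ranking lists each chain in order. Given the earlier segments, the set of candidates in a segment is therefore determined by how many it takes from each chain. This leaves at most $\binom{2^L+b-1}{b-1}\le4^{2^L}$ choices for a full segment, and one choice for the last segment. So there are at most $4^m$ ways to distribute the candidates among the segments.

Fix the order of the heavy pairs and the distribution among the segments, and apply Lemma~\ref{lem:count} to each segment. We obtain
\[
|K(\Pi)|\le\big(4(\Delta+1)C_0WL^{3/2}2^{L/2}\big)^m .
\]
Since $2^L<2b$ and $L\le2\log b$, the theorem follows.
\end{proof}

Taking $b=m$, $W=1$ and $\Delta=0$, and using Observation~\ref{obs:realize}, gives the following.

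\begin{corollary}\label{cor:slater}
$S(m)\le(m!)^{1/2+o(1)}$.
\end{corollary}

We next show that the factor $\sqrt b$ in Theorem~\ref{thm:upper} is necessary when $\Delta\ge1$.

\begin{theorem}\label{thm:tight}
There is an absolute constant $c>0$ such that, for all $m\ge b\ge2$, some $(1,1)$-comparable profile with an odd number of votes, $m$ candidates and blocking size at most $b$ has at least $(c\sqrt b)^m$ Kemeny rankings.
\end{theorem}
\begin{proof}
We first construct, for odd $q$, a matrix on $q$ candidates with $q!!=q(q-2)\cdots1$ optimal rankings. Start with one candidate. Given the matrix on $q-2$ old candidates, add two candidates $u,v$, and set
\[
M(u,v)=q-2,\qquad M(v,x)=M(x,u)=1\quad\text{for every old candidate }x.
\]
Suppose that $j$ old candidates lie between $u$ and $v$ in a ranking. The new pairs contribute $(q-2)-2j$ to the value if $u$ precedes $v$, and $2j-(q-2)$ otherwise. For every order of the old candidates, the maximum contribution is $q-2$, and it is attained in exactly $q$ ways. We may insert $uv$ into one of the $q-1$ gaps, or put $v$ first and $u$ last. By induction, there are $q!!\ge\sqrt{q!}$ optimal rankings.

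For even $q$, take the matrix for $q-1$ and add a candidate that loses to all others by margin $1$. In both cases there are at least $\sqrt{(q-1)!}$ optimal rankings, all margins are odd, and the pairs with margin greater than $1$ are disjoint.

Now split the $m$ candidates into groups whose sizes lie between $\lfloor b/2\rfloor$ and $b$. Use Observation~\ref{obs:realize} to realize the above matrix on each group, with a common odd number of votes. Concatenate these profiles, so that all voters rank the groups in the same order. The result is $(1,1)$-comparable and has blocking size at most $b$. Every concatenation of optimal rankings of the groups is optimal. Since $\sqrt{(q-1)!}=(\Omega(\sqrt q))^q$, the bound follows.
\end{proof}

\section{A Superexponential Lower Bound for Unit Margins}

Concatenating copies of a tournament $T$ preserves the logarithm of the number of Slater orders per vertex. To increase it, we let the copies exchange vertices. Each vertex of $T$ is represented by two twins, one of which joins a copy of $T$ on the left while the other joins a copy on the right. The choice of which twin goes left is a new source of optimal orders, and it leaves both copies intact. The difficulty is to force the twins apart, using only unit margins, while keeping this choice nearly free.

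We first solve the problem in a model where vertices can be confined to prescribed slots. We then show how to enforce the slots.

\begin{definition}
Let $P$ be even. A \emph{$(P,s)$-layout} is a tournament on $4Ps$ vertices in which each vertex has either one permitted slot $h\in[4P]$, or two permitted slots $h$ and $h+3P$ with $h\in[P]$. No slot may be permitted for more than $2s$ vertices. A \emph{placement} consists of a permitted slot for every vertex, together with an order of the vertices in which the chosen slots are non-decreasing. It is \emph{optimal} if its order has maximum value (equivalently, the fewest backward arcs) among all placements.
\end{definition}

\begin{lemma}\label{lem:layout}
Let $s\ge256$ be even, and let $T$ be a tournament on $s$ vertices with $N$ Slater orders. For some even $P<16s^2$, there is a $(P,s)$-layout with at least $2^{Ps/2}N^{4P}$ optimal placements.
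\end{lemma}
\begin{proof}
Let $D$ be the power of $2$ with $4s\le D<8s$, and put $P=D^2/4$.

\medskip\noindent\textbf{The vectors.}
By Lemma~\ref{lem:mub}, the space $\mathbb R^{D^2}$ has $P+2$ pairwise unbiased orthonormal bases. Multiply all their vectors by $\sqrt D$. Then every vector has squared norm $D$, and vectors from different bases have inner product $\pm1$.

For each $c\in[P]$, choose $s$ distinct vectors $v_{(c,x)}$ from the $c$-th basis, indexed by the vertices $x$ of $T$. Let $v_*$ be a vector of basis $P+1$, and let $g_1,\dots,g_{D^2}$ be basis $P+2$. Put $I=[P]\times V(T)$, and write $v(y)=\sum_{i\in I}y_iv_i$ for $y\in\mathbb Z^I$.

The inner product of $2v(y)-v_*$ with each $g_j$ is an odd integer. By Parseval's identity, $\|2v(y)-v_*\|^2\ge D^2/D$. Thus
\begin{equation}\label{eq:lattice}
\|v(y)-v_*/2\|^2\ge D/4\quad\text{for all }y\in\mathbb Z^I,\qquad\text{with equality if }v(y)=0.
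\end{equation}

For $y\in\{-1,1\}^I$, each $\ip{v(y)}{g_j}$ is a sum of $Ps$ signs. So the number of possible vectors $v(y)$ is at most
\[
(Ps+1)^{4P}\le(16s^3)^{4P}\le2^{Ps/2},
\]
where we used $8(4+3\log s)\le s$ for $s\ge256$. Hence there is a vector $w$ for which
\[
Y=\{y\in\{-1,1\}^I:\ v(y)=w\}
\]
has at least $2^{Ps/2}$ elements. Each number $f_i=\ip{v_i}w$ equals $\pm D$ plus a sum of $(P-1)s$ signs. It is therefore an even integer of absolute value at most $2Ps$.

\medskip\noindent\textbf{The layout.}
For every $i=(c,x)\in I$, create two \emph{twins} $i^{+}$ and $i^{-}$ with permitted slots $c$ and $c+3P$. We call these slots \emph{left} and \emph{right}, and we say that the twins belong to \emph{group} $c$. For each slot in $[P+1,3P]$, create a copy of $T$ whose vertices are permitted only that slot. These $2Ps$ vertices are the \emph{anchors}. Arcs between anchors in different slots point to the later slot. The other arcs are as follows, where $\varepsilon,\varepsilon'\in\{+1,-1\}$ and $M_T$ is the matrix of $T$.
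\begin{itemize}
\item[(a)] For $i=(c,x)$ and $j=(c',x')$ with $c<c'$, set $M(i^\varepsilon,j^{\varepsilon'})=-\varepsilon\varepsilon'\ip{v_i}{v_j}$.
\item[(b)] Orient the arcs between $i^\varepsilon$ and the anchors so that the sum of $M(i^\varepsilon,u)$ over all anchors $u$ is $\varepsilon f_i$. This is possible because $f_i$ is even and $|f_i|\le2Ps$.
\item[(c)] Set $M(i^+,i^-)=\ip{v_i}{v_*}$.
\item[(d)] For $i=(c,x)$ and $j=(c,x')$ with $x\ne x'$, set $M(i^\varepsilon,j^{\varepsilon'})=M_T(x,x')$.
\end{itemize}
All these entries are $\pm1$, so we have defined a $(P,s)$-layout.

\medskip\noindent\textbf{The value of a placement.}
Fix a placement. Let $z(u)=1$ if the twin $u$ takes its left slot, and $z(u)=-1$ otherwise. Put
\[
y_i=\frac{z(i^+)-z(i^-)}2\in\{-1,0,1\},\qquad k=Ps-\|y\|^2 .
\]
Thus $k$ counts the pairs of twins that share a slot. Let $U^*$ be the value of a Slater order of $T$. We evaluate each kind of arc in turn.

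\emph{Arcs of kind (a).} Let $u=i^\varepsilon$ be in an earlier group than $u'=j^{\varepsilon'}$. Then $u$ precedes $u'$ unless $z(u)=-1$ and $z(u')=1$. The pair therefore contributes
\[
M(u,u')\cdot\frac{1+z(u)-z(u')+z(u)z(u')}2 .
\]
When we sum over $\varepsilon$ and $\varepsilon'$, the constant and linear terms cancel, leaving $-2\ip{v_i}{v_j}y_iy_j$. Vectors of the same group are orthogonal, so these arcs contribute
\[
D\|y\|^2-\|v(y)\|^2=DPs-Dk-\|v(y)\|^2
\]
in total.

\emph{Arcs of kind (b).} A twin precedes all anchors if it takes its left slot, and follows them all otherwise. These arcs contribute $\sum_i2y_if_i=2\ip{v(y)}w$.

\emph{Arcs of kind (c).} The twins $i^+,i^-$ contribute $y_i\ip{v_i}{v_*}$ if $y_i\ne0$, and at most $1$ otherwise. The total is at most $\ip{v(y)}{v_*}+k$, with equality if $k=0$.

\emph{Arcs of kind (d).} Suppose first that $k=0$. Then each of the two slots of a group holds a copy of $T$. The arcs of this kind between the two copies contribute $\sum_{x\ne x'}M_T(x,x')=0$. So the total is at most $2PU^*$, with equality if every copy is in a Slater order. In general, we can reach the case $k=0$ by moving $k$ twins to their other slots. Each move changes the contribution of at most $2s-2$ arcs of this kind, each by $2$. So the total is always at most $2PU^*+(4s-4)k$.

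\emph{Arcs between anchors.} Those between different slots contribute a constant. Those within slots contribute at most $2PU^*$, with equality if every copy of $T$ is in a Slater order.

Adding these contributions and completing the square, we find that the value is at most
\begin{equation}\label{eq:value}
\Gamma-\|v(y)-w-v_*/2\|^2-(D-4s+3)\,k,
\end{equation}
where $\Gamma$ does not depend on the placement. Equality holds if $k=0$ and each of the $4P$ slots is in a Slater order.

For any $y^0\in Y$ we have $v(y)-w=v(y-y^0)$. By~\eqref{eq:lattice} and $D\ge4s$, the expression~\eqref{eq:value} is at most $\Gamma-D/4$. This value is attained for every $y\in Y$ and every choice of Slater orders in the $4P$ slots. These are $|Y|\,N^{4P}$ distinct optimal placements.
\end{proof}

We now enforce the slots by separating them with large blocks. The blocks are themselves built from copies of $T$, so they contribute as much per vertex to the count as $T$ does.

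\begin{lemma}\label{lem:pin}
Let $F$ be a $(P,s)$-layout with $\Lambda$ optimal placements, and let $T$ be a tournament on $s$ vertices with $N$ Slater orders. Then some tournament on $100Ps$ vertices has at least $\Lambda N^{96P}$ Slater orders.
\end{lemma}
\begin{proof}
Put $a=3P/2$ and $\beta=24s$. Add to $F$ the blocks $B_1,\dots,B_{4P}$, each with $\beta$ vertices. A block consists of $24$ copies of $T$, with earlier copies beating later ones, and so has at least $N^{24}$ Slater orders. All vertices of $B_i$ beat all vertices of $B_j$ when $i<j$. For a vertex $u$ of $F$, define
\[
(E_u,\gamma_u)=
\begin{cases}
\big([h],\ 0\big)&\text{if $h$ is the only permitted slot of $u$},\\
\big([h]\cup[h+a+1,h+2a],\ a\big)&\text{if the permitted slots of $u$ are $h$ and $h+2a$}.
\end{cases}
\]
All vertices of $B_i$ beat $u$ if $i\in E_u$, and all lose to $u$ otherwise. Note that $|[h']\sd E_u|=\gamma_u$ for every permitted slot $h'$ of $u$.

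Let $Z$ be the sum, over all blocks, of the minimum number of backward arcs within the block. Let $\omega$ be the number of backward arcs of an optimal placement of $F$. Take any optimal placement, list the blocks in their natural order, put each block in a Slater order, and insert the vertices of slot $h$ directly after $B_h$. This produces at least $\Lambda N^{96P}$ distinct orders, each with exactly
\begin{equation}\label{eq:target}
Z+\beta\sum_u\gamma_u+\omega
\end{equation}
backward arcs. It remains to show that no order has fewer.

\medskip\noindent\textbf{Making the blocks contiguous.}
All vertices of a block have the same arcs to the outside. In any order, we may therefore gather a block, preserving its internal order, at the position of a member that has the fewest backward arcs to the outside. This does not increase the number of backward arcs, and it splits no other contiguous block. So it suffices to consider an order $\sigma$ in which all blocks are contiguous.

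Let $\inv$ be the number of pairs of blocks that are out of their natural order. For a vertex $u$ of $F$, let $A_u$ be the set of indices of the blocks preceding $u$. Let $\omega_\sigma$ be the number of backward arcs within $F$. The number of backward arcs of $\sigma$ is at least
\begin{equation}\label{eq:cost}
Z+\beta^2\,\inv+\beta\sum_u|A_u\sd E_u|+\omega_\sigma .
\end{equation}

\medskip\noindent\textbf{Choosing slots.}
We claim that every $u$ has a permitted slot $h_u$ such that $d_u=|A_u\sd[h_u]|$ satisfies
\begin{equation}\label{eq:slot}
|A_u\sd E_u|\ge\gamma_u+\frac{d_u}3-\frac{4\,\inv}a .
\end{equation}
This is immediate if $u$ has one permitted slot. Otherwise, let its slots be $h$ and $h+2a$, and put
\[
i=|A_u\cap[h+1,h+a]|,\qquad j=|A_u\cap[h+a+1,h+2a]|,\qquad e=|[h]\setminus A_u|+|A_u\setminus[h+2a]| .
\]
Then $|A_u\sd E_u|=a+e+i-j$ and $\inv\ge j(a-i)$. If $i+j\le a$, take $h_u=h$. Otherwise take $h_u=h+2a$ and replace $(i,j)$ by $(a-j,a-i)$, which changes neither $i-j$ nor $j(a-i)$. In both cases we now have $i+j\le a$ and $d_u=e+i+j$. It follows that
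\[
|A_u\sd E_u|-a-\frac{d_u}3\ge\frac{2i-4j}3 .
\]
If $i\ge2j$, the right side is non-negative. If $i<2j$, then $i<2a/3$. In that case $\inv\ge ja/3$, and the right side is at least $-4j/3\ge-4\,\inv/a$. This proves~\eqref{eq:slot}.

\medskip\noindent\textbf{Comparing with a placement.}
Sort the vertices of $F$ by $h_u$, keeping the order of $\sigma$ within each slot. The result is a placement. Suppose that sorting reverses a pair $u,u'$ with $h_u<h_{u'}$. Then $u'$ precedes $u$ in $\sigma$, so $A_{u'}\subseteq A_u$. Every index in $[h_u+1,h_{u'}]$ thus lies in $A_u$ or outside $A_{u'}$. Consequently,
\[
0<h_{u'}-h_u\le d_u+d_{u'}\le2\max\{d_u,d_{u'}\}.
\]
Charge the pair to a member with the larger value of $d$. A vertex $u$ is charged only for partners in at most $4d_u$ slots, and each slot holds at most $2s$ vertices. Hence
\begin{equation}\label{eq:sort}
\omega_\sigma\ge\omega-8s\sum_ud_u .
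\end{equation}

Substitute~\eqref{eq:slot} and~\eqref{eq:sort} into~\eqref{eq:cost}, and recall that $F$ has $4Ps$ vertices. The expression~\eqref{eq:cost} exceeds~\eqref{eq:target} by at least
\[
\beta\Big(\beta-\frac{16Ps}a\Big)\inv+\Big(\frac\beta3-8s\Big)\sum_ud_u .
\]
This is non-negative, because $\beta=24s$ and $16Ps/a=32s/3$.
\end{proof}

Iterating the two lemmas gives the lower bound.

\begin{theorem}\label{thm:lower}
For all sufficiently large $m$, we have $S(m)\ge(\log m)^{m/320}$. Equivalently, some profile on $m$ candidates in which every margin is $1$ has at least this many Kemeny rankings.
\end{theorem}
\begin{proof}
For a tournament $T$ with $s$ vertices and $N$ Slater orders, let $\eta(T)=(\log N)/s$. If $s\ge256$ is even, Lemmas~\ref{lem:layout} and~\ref{lem:pin} give a tournament $T'$ with $s'=100Ps\le1600s^3$ vertices and at least $2^{Ps/2}N^{100P}$ Slater orders. Thus $s'$ is again even and at least $256$, and
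\[
\eta(T')\ge\eta(T)+\frac1{200},\qquad 40s'\le(40s)^3 .
\]
Starting with any tournament on $256$ vertices, we obtain for every $j\ge0$ a tournament $T_j$ with at most $2^{14\cdot3^j}$ vertices and $\eta(T_j)\ge j/200$.

Given a large $m$, take $j=\lfloor\log_3((\log m)/28)\rfloor$, so that $T_j$ has at most $\sqrt m$ vertices. Concatenate as many copies of $T_j$ as fit, followed by single vertices, with earlier parts beating later ones. Every concatenation of Slater orders of the parts is a Slater order. Therefore
\[
\log S(m)\ge\frac{(m-\sqrt m)\,j}{200}=(1-o(1))\,\frac{m\log\log m}{200\log3}.
\]
Since $200\log3<320$, the first statement follows. Observation~\ref{obs:realize} gives the second.
\end{proof}

Concatenating profiles on groups of size between $\lfloor b/2\rfloor$ and $b$, as in the proof of Theorem~\ref{thm:tight}, gives a version for the blocking size.

\begin{corollary}
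For all sufficiently large $b$ and all $m\ge b$, there is a profile with $m$ candidates and blocking size at most $b$ in which every non-unanimous pair has margin $1$ and which has $(\log b)^{\Omega(m)}$ Kemeny rankings.
\end{corollary}

\section{Concluding Remarks and Future Work}

For fixed $W,\Delta\ge1$, we have determined the maximum number of Kemeny rankings of a tie-free $(W,\Delta)$-comparable profile of blocking size at most $b$, up to a factor of $O(\log^{3/2}b)$ per candidate. We have also shown that the full list of Kemeny rankings can be superexponentially long when every margin is $1$. So it cannot be output in time $2^{O(m)}$ even for these profiles, although one ranking can be found in time $2^m$ times a polynomial~\cite{BFGNR09}.

We leave two questions open. The first is the growth of $\log S(m)$, which we have placed between $\Omega(m\log\log m)$ and $(\frac12+o(1))\,m\log m$. Theorem~\ref{thm:tight} uses unequal margins, so it does not show that Corollary~\ref{cor:slater} is tight. The second is whether every tie-free profile, whatever the spread of its margins, has at most $(m!)^{1/2+o(1)}$ Kemeny rankings. Lemma~\ref{lem:inject} applies to all tie-free profiles, but our sampling estimate depends on the spread.

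\end{document}
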